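\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{A Square-Root History Suffices: Minimax Regret of History-Aware Cache Placement and Bandit Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge server that observes only its cache hits cannot learn a large catalog in reasonable time, but it often has a log of past requests. Existing analyses treat $H$ logged slots as $H$ extra observations. We show that, when the number of requests per slot is bounded, a log combined with online feedback is worth quadratically more. For a storage budget of $b$ files and a horizon of $T$ slots, the minimax time-averaged regret over all catalogs is of order $\min\{1,\sqrt{b/(T+H)}+b/H\}$, and an efficient scheme attains it. Thus a log of order $\sqrt{bT}$ is necessary and sufficient to match a server that observes every request. We then prove that the phenomenon holds for every class of context-aware placement policies. Over classes of VC dimension $d\ge3$, the minimax regret is, up to universal constants and for all $T$ and $H$,
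\[
\min\Big\{1,\ \frac{D}{H\log\big(1+\sqrt{(T+H)D}/H\big)}\Big\},\qquad D=d\log\frac{e(T+H)}{H}.
\]
A cache of size one is a bandit multiclass classifier. Consequently, about $\sqrt{dT}$ labeled examples remove the otherwise unavoidable dependence of the regret on the number of classes. We also determine the effects of a stale log and of a fixed catalog size, up to logarithmic factors.
\end{abstract}

\section{Introduction}

In a Fog-assisted IoT system, an edge fog server (EFS) stores a few files from a large catalog. Users fetch all other files from a central server, so the EFS learns about demand only through its hits. It may also hold a request log recorded before it starts. Gao \textit{et al.}~\cite{gao} asked how much such offline history helps an online learner under a storage budget. For $F$ files of unit size, capacity $M$ and $H$ logged slots, the learning term in their time-averaged regret bound is
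\begin{equation}\label{eq:old}
O\Big(\sqrt{MF\log T/(T+H)}\Big).
\end{equation}

This bound suggests that history matters only when $H$ is comparable to $T$. It is also vacuous until $T+H$ exceeds $MF$. Neither source of information does well alone. With one request per slot, a learner without a log has constant regret for order $F$ slots. A learner that uses only the log has regret of order $\sqrt{M/H}$.

Three questions follow. First, can the two sources together do much better than either one? Second, does the answer survive when placements depend on a context, so that the situations met online may never appear in the log? Third, what remains if the log is out of date?

Our answers rest on separating two tasks. \textit{Discovering} where a demand of mass $\varepsilon$ lies takes about $1/\varepsilon$ observations, and in a large catalog these must be uncensored. \textit{Ranking} the candidates to accuracy $\varepsilon$ takes about $1/\varepsilon^2$ observations, but hits suffice for it. Our results are as follows.

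\begin{itemize}
\item[$\diamond$] \textbf{Static Placement:} For the knapsack and budget constraints of \cite{gao}, with a bounded number of requests per slot, we determine the minimax regret over all catalogs up to constants (Theorem~\ref{thm:static}). Neither the regret nor the running time of our scheme depends on $F$.
\item[$\diamond$] \textbf{Context-Aware Placement:} Our main result is the minimax regret over policy classes of a given VC dimension, up to constants, for all horizons and log lengths (Theorem~\ref{thm:main}). It covers agnostic bandit multiclass classification with a supervised warm start and any number of classes.
\item[$\diamond$] \textbf{Stale Logs and Fixed Catalogs:} The square-root threshold persists when popularities have grown by a bounded factor since the log was recorded. For classification we also give the regret for every number of classes, up to a logarithmic factor (Theorem~\ref{thm:ext}).
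\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:alg} presents the schemes, Section~\ref{sec:analysis} states their guarantees and the lower bounds, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\begin{table}[!t]
\centering
\renewcommand{\arraystretch}{1.5}
\caption{Time-averaged regret in this paper and in related works (unit file sizes; all rates are capped at a constant)}
\label{tab:related}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & Feedback & Contexts & Requests per slot & Regret\\ \hline
\cite{paschos} & all requests & & one & $\Theta(\sqrt{M/T})$\\ \hline
\cite{gao} & hits and log & & unrestricted & $O(1/V+\sqrt{MF\log T/(T+H)})$, $V$ tunable\\ \hline
\cite{sentenac}, $M=1$ & hits and log & & unrestricted & $\tilde\Theta(\sqrt{F/(T+FH)})$\\ \hline
\cite{erez24}, $M=1$ & hits & $\bullet$ & one & $\tilde\Theta(\min\{|\Pi|/T+1/\sqrt T,\ \sqrt{F\log|\Pi|/T}\})$\\ \hline
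Theorem~\ref{thm:static} & hits and log & & one & $\Theta(\sqrt{b/(T+H)}+b/H)$\\ \hline
Theorem~\ref{thm:main} & hits and log & $\bullet$ & one & $\Theta(\psi)$, where $\psi=\tilde\Theta(\sqrt{d/(T+H)}+d/H)$ is given in (\ref{eq:psi})\\ \hline
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}

The closest works come from three directions. Table~\ref{tab:related} compares their guarantees with ours.

\textbf{Online Learning based Cache Placement:}
When every request is observed, the regret is of order $\sqrt{M/T}$ however large the catalog is \cite{paschos}. Hit-only feedback was studied in \cite{blasco,bura}, and with contexts in \cite{muller}. Gao \textit{et al.}~\cite{gao} added a time-averaged budget and offline history. The worst-case guarantees for hit-only feedback grow with the catalog.

\textbf{Bandit Learning with Offline History:}
Shivaswamy and Joachims \cite{shivaswamy} pooled offline and online samples in a confidence bound. Cheung and Lyu \cite{cheung} and Sentenac \textit{et al.}~\cite{sentenac} obtained minimax rates up to logarithms. These works allow arbitrary reward vectors, and the two sample sizes then simply add. Zhang \textit{et al.}~\cite{zhang} studied contextual bandits with a supervised warm start, with guarantees that depend on the number of actions.

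\textbf{Bandit Classification and Sparse Rewards:}
Without contexts, sparse rewards make the cost of the number of arms additive \cite{bubeck}. Erez \textit{et al.}~\cite{erez24} proved that for large hypothesis classes the regret of bandit classification must carry a factor $\sqrt F$. In the PAC problem, where exploration is not charged, Erez \textit{et al.}~\cite{erez26} obtained the sample complexity $\tilde\Theta((1/\varepsilon^2+F/\varepsilon)\log|\Pi|)$. Following Cohen \textit{et al.}~\cite{cohen}, they build an exploration distribution by multiplicative weights. This is the technique closest to ours. For a finite class, their analysis implicitly shows that $\tilde O(\log|\Pi|/\varepsilon)$ labeled examples suffice to build such a distribution.

\textbf{Novelty of Our Work:}
To our knowledge, the regret term of order $1/H$, the resulting square-root threshold, and the matching lower bounds are new. Our exploration distribution must have low regret as well as good coverage, and no logarithmic factor may be lost.

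Several tools are borrowed. Balancing regret against coverage comes from \cite{agarwal}, the biased importance weights from \cite{neu}, and the pooling of two sampling laws from \cite{veach}. We use a lemma on pairs of consistent hypotheses from \cite{adenali} and the offset symmetrization of \cite{liang}. The analysis of our static index follows that of MOSS \cite{audibert}. The fixed-catalog lower bound adapts the construction of \cite{erez24}.

\section{System Model and Problem Formulation}\label{sec:model}

Logarithms are natural. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\subsection{Basic Model}

The problem of \cite{gao} decouples across servers, so we consider one EFS over $T\ge1$ slots. The catalog $\mathcal F$ has $F$ files, and file $f$ has size $L_f\in\{1,\dots,L\}$. In slot $t$ the EFS sees a context $x_t$ from a finite set and chooses a placement $\boldsymbol X(t)\in\{0,1\}^{\mathcal F}$ with
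\begin{equation}\label{eq:cap}
\textstyle\sum_f L_fX_f(t)\le M.
\end{equation}
A request $y_t\in\mathcal F\cup\{\bot\}$ then arrives, where $\bot$ means that there is no request. The pairs $z_t=(x_t,y_t)$ are \textit{i.i.d.} with an unknown law $\nu$. If $y_t$ is cached, the EFS observes it and earns $L_{y_t}$. Otherwise it observes and earns nothing.

\textit{Remark:} Having one request per slot is a normalization. Suppose that a slot carries at most $K$ requests with arbitrary dependence, for example one from each of $K$ users. The EFS can retain at most one of them, each with probability $1/K$, and do the same in the log. All our upper bounds then hold with a factor $K$. So do the lower bounds, by taking $K$ identical requests. This bound on the total is the one assumption on demand that we add to \cite{gao}, where a user may request the whole catalog in one slot.

\subsection{Offline Historical Information}

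Before the first slot, the EFS receives a log of $H\ge1$ uncensored pairs $(x,y)$. They are \textit{i.i.d.} with law $\mu$ and independent of the online requests. The log is \textit{exact} if $\mu=\nu$, as assumed in \cite{gao}. For a known $\kappa\ge1$, it is \textit{$\kappa$-stale} if we know only that
\[
\nu(x,y)\le\kappa\,\mu(x,y)\qquad\text{for all $x$ and all $y\ne\bot$}.
\]
Under a stale log, popularities may have grown by a factor $\kappa$ and may have fallen arbitrarily.

\subsection{Static Placement Problem}

Here there is no context, and $p_f$ denotes the probability that $f$ is requested. Given a budget $b$ with $L\le b\le M$, a scheme must satisfy (\ref{eq:cap}) and, on every instance,
\begin{equation}\label{eq:budget}
\frac1T\sum_{t=1}^T\E\Big[\sum_fL_fX_f(t)\Big]\le b.
\end{equation}
Let $\mathcal P$ be the set of means $\boldsymbol q$ of random placements that satisfy (\ref{eq:cap}) and have $\sum_fL_fq_f\le b$. As in \cite{gao}, the benchmark is $R^*=\max_{\boldsymbol q\in\mathcal P}\sum_fL_fp_fq_f$, and the regret is
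\begin{equation}\label{eq:regret}
\Reg(T)=R^*-\frac1T\sum_{t=1}^T\E[\text{reward in slot }t].
\end{equation}

\subsection{Context-Aware Placement Problem}

Here we are given a class $\Pi$ of policies, each mapping contexts to placements that satisfy (\ref{eq:cap}). We take unit sizes and identify a policy $\pi$ with its \textit{hit set} $S=\{(x,y):\pi(x)\text{ contains }y\}$. Let $\cC$ be the family of hit sets, and suppose that its VC dimension is at most $d$. The regret is (\ref{eq:regret}) with $R^*=\max_{S\in\cC}\nu(S)$. No relation between $\nu$ and $\cC$ is assumed.

For $M=1$ this is agnostic bandit multiclass classification with $H$ labeled examples, and the VC dimension of $\cC$ is the graph dimension of $\Pi$.

\textit{Remark:} Our scheme plays only mixtures of policies in $\Pi$, so it meets any expected storage budget that these policies meet. General sizes multiply its regret bound by $L$: retain each request $y$ with probability $L_y/L$. Our lower bounds allow the scheme to choose any placement after seeing the context.

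\section{Algorithm Design}\label{sec:alg}

\subsection{Static Placement with a Log-Seeded Index}

Algorithm~\ref{alg:static} uses the log to decide how much exploration each file deserves. A file that is absent from the log is never cached. A file that appears $N_f$ times receives a bonus whose total cost, beyond a fixed tolerance per slot, is $O(N_f)$. These counts sum to at most the length of the log, so the catalog size drops out.

\begin{algorithm}[!h]
\caption{Log-Seeded Cache Placement (LSCP)}\label{alg:static}
\begin{algorithmic}[1]
\State Set $h=\min\{H,\lceil\sqrt{\kappa bT/L}\,\rceil\}$ and $\varepsilon=\kappa/h$, with $\kappa=1$ for an exact log.
\State Let $N_f$ be the number of requests for $f$ in the first $h$ log entries, and set $B_f=\varepsilon^{1/3}N_f^{2/3}$.
\For{each slot $t$}
\State For each $f$, let $n$ be the number of earlier slots in which $f$ was cached and $\bar p_{f,n}$ its hit frequency in them.
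\State Set $U_f(t)=U_{f,n}$, where
\[
U_{f,n}=\begin{cases}0,&N_f=0,\\ 1,&N_f\ge1,\ n=0,\\ \bar p_{f,n}+B_fn^{-2/3},&N_f\ge1,\ n\ge1.\end{cases}
\]
\State Choose $\boldsymbol q(t)\in\mathcal P$, supported on $\{f:N_f\ge1\}$, to maximize $\sum_fL_fU_f(t)q_f$.
\State Draw a placement that satisfies (\ref{eq:cap}) and has mean $\boldsymbol q(t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

If the log is exact and $H\ge T$, LSCP instead uses in every slot the point of $\mathcal P$ that is optimal for the request frequencies in the log. In both cases the budget holds in expectation in every slot, so no virtual queue is needed.

\subsection{Context-Aware Placement with Log-Seeded Exploration}

With contexts, no pair $(x,y)$ need ever repeat, and a list of logged requests is of no use. We use the log to learn a mixture $P$ of policies instead. Write $P(z)=\Pr_{S\sim P}\{z\in S\}$ for the probability that $z$ would be observed. For a score $\hat R:\cC\to\mathbb R$, write $\hat R(P)=\E_{S\sim P}\hat R(S)$. We want $\hat R(P)$ to be large, while $P(z)$ is not too small on most requests that the best policy serves.

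The function \textsc{Design} does this by multiplicative weights over \textit{pairs} of policies. For a pair $G=(S_1,S_2)$, let $\one_G$ be the indicator of $S_1\cup S_2$ and let $\hat R(G)=(\hat R(S_1)+\hat R(S_2))/2$.

\begin{algorithm}[!h]
\caption{The function \textsc{Design}$(\hat R,h,\alpha,s,\beta)$}\label{alg:design}
\begin{algorithmic}[1]
\For{$i=1,2$}
\State Take $h$ unused log entries, and group the members of $\cC$ by which of these entries they contain.
\State Form $\cC_i$ by taking from each group the member with the largest $\hat R$, breaking ties by a fixed order.
\EndFor
\State Set $W_0(G)=1$ for all $G\in\cC_1\times\cC_2$, and take $h$ further unused log entries $z_1,\dots,z_h$.
\For{$t=1,\dots,h$}
\State Let $Q_t$ be the distribution on pairs proportional to $W_{t-1}(G)e^{\beta\hat R(G)}$.
\State Let $P_t$ be the law of a uniformly chosen member of $G\sim Q_t$, and set $v_t=\alpha/(P_t(z_t)+\alpha)$.
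\State Set $W_t(G)=W_{t-1}(G)\,e^{\beta\hat R(G)}\,(1+sv_t\one_G(z_t))$ for all $G$.
\EndFor
\State \Return $P=\frac1h\sum_{t=1}^hP_t$.
\end{algorithmic}
\end{algorithm}

\textit{Remark:} A single policy that agrees with the best one on $h$ entries can miss mass of order $(d/h)\log(h/d)$ of its hit set. Two such policies, fitted to independent batches, jointly miss only $O(d/h)$ \cite{adenali}. Playing each with probability $1/2$ costs just a factor two in $P(z)$.

\subsection{Integrated Algorithm Design}

Define
\begin{equation}\label{eq:psi}
u=\frac{T+H}{H},\qquad D=d\log(eu),\qquad s=\sqrt{\frac{uD}{H}},\qquad\lambda=\log(1+s),\qquad\psi=\frac{D}{\lambda H}.
\end{equation}
If $\psi>1/16$, our scheme plays an arbitrary policy. Otherwise, if $H\ge T$, it plays the policy with the most hits on the log. In the remaining case it runs Algorithm~\ref{alg:main}. From one epoch to the next, the number of slots grows by a factor of about four and the share of the log by a factor of about two.

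\begin{algorithm}[!h]
\caption{Log-Seeded Policy Search (LSPS)}\label{alg:main}
\begin{algorithmic}[1]
\State Let $J$ be the largest integer with $2^J\psi\le1/16$, and set $\hat R_{J+1}\equiv0$.
\For{$j=J,J-1,\dots,0$}
\State Set $r=2^j$, $n=\lceil T/r^2\rceil$ and $h=\lfloor H/(8r)\rfloor$.
\State Set $h'=h$, $\tau=\lambda h$ and $\beta=(1+\lambda)/4$.\label{line:par}
\State Compute $P_j=\textsc{Design}(\hat R_{j+1},h,(h'+\tau)/n,s,\beta)$.
\State For $n$ slots, or until the horizon ends, play an independent draw from $P_j$ in each slot.
\State Let $\mathcal Z$ list the hits of this epoch together with $h'$ unused log entries, and set
\begin{equation}\label{eq:est}
\hat R_j(S)=\sum_{z\in\mathcal Z}\frac{\one_S(z)}{nP_j(z)+h'+\tau}.
\end{equation}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Computational Complexity}

In each slot LSCP runs the knapsack dynamic program on at most $h$ files. This gives the best index value for every capacity up to $M$. The upper concave envelope of these values at $b$ then gives $\boldsymbol q(t)$ as a mixture of two placements. The cost is $O(hM)$ per slot. LSPS is meant to establish the statistical limit. It maintains up to $(eH/d)^{2d}$ weights and is not efficient in general.

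\section{Performance Analysis}\label{sec:analysis}

\subsection{Minimax Regret of Static Placement}

\begin{theorem}\label{thm:static}
Let $L\le b\le M$. For every catalog, LSCP satisfies (\ref{eq:cap}) and (\ref{eq:budget}), and
\begin{align}
\Reg(T)&\le C\min\Big\{L,\ \sqrt{\frac{bL}{T+H}}+\frac bH\Big\}&&\text{with an exact log},\label{eq:s1}\\
\Reg(T)&\le C\min\Big\{L,\ \sqrt{\frac{\kappa bL}{T}}+\frac{\kappa b}H\Big\}&&\text{with a $\kappa$-stale log}.\label{eq:s2}
\end{align}
Conversely, suppose that $L$ divides $b$. In each of the two cases there is a catalog on which every scheme has worst-case regret at least $c$ times the minimum displayed.
\end{theorem}

Appendix~\ref{app:static} contains the proof.

\textit{Remark 1-1:} Take $L=1$ and $b\le H\le T$. The term $\sqrt{b/T}$ is unavoidable even if every online request is observed. Hit-only feedback achieves it exactly when $H=\Omega(\sqrt{bT})$. In (\ref{eq:old}), a log of this length changes the bound by at most a constant factor.

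\textit{Remark 1-2:} For $b\le H\le\sqrt{bT}$ the regret is of order $b/H$, the square of what the log achieves alone. The same regret would otherwise require $H^2/b$ uncensored observations. Online feedback alone has regret $\Omega(\min\{1,F/T\})$ whenever $F\ge8b$, as the proof shows.

\subsection{Minimax Regret of Context-Aware Placement}

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $T,H\ge1$, let the log be exact, and let $\psi$ be given by (\ref{eq:psi}).
\begin{enumerate}
\item For every context set, catalog, capacity and policy class of VC dimension at most $d$, and for every $\nu$, LSPS has $\Reg(T)\le C\min\{1,\psi\}$.
\item There is a policy class of VC dimension at most $d$, with $M=1$ and $F<16(1+T/H)$, on which every scheme has $\Reg(T)\ge\min\{1,\psi\}/432$ for some $\nu$ with a request in every slot.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof.

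\textit{Remark 2-1:} When $\psi\le1$, the rate has three regimes.
\begin{enumerate}
\item If $H\ge T$, it is of order $\sqrt{d/H}$, and the log alone is optimal.
\item If $\sqrt{TD}\le H\le T$, it is of order $\sqrt{d\log(eT/H)/T}$. Thus $\tilde O(\sqrt{dT})$ labeled examples bring bandit classification within a factor $\sqrt{\log(eT)}$ of supervised classification, for any number of classes.
\item If $H\le\min\{T,\sqrt{TD}\}$, it is of order $D/(H\log(e+TD/H^2))$. This is of order $d/H$ when, for example, $d\le H\le d(T/d)^{1/3}$.
\end{enumerate}

\textit{Remark 2-2:} The logarithm in the second regime is a real cost of censoring. The placements of $M$ files form a class of VC dimension at most $M$, and by Theorem~\ref{thm:static} they do not pay it. The hard class in Theorem~\ref{thm:main} is a linear code, for which partial information about the best policy gives almost no help in predicting a request.

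\subsection{Stale Logs and Fixed Catalogs}

\begin{theorem}\label{thm:ext}
Let $d\ge3$ and $\ell=\log(eT)$.
\begin{enumerate}
\item With a $\kappa$-stale log, a variant of LSPS has $\Reg(T)\le C\big(\sqrt{\kappa d\ell/T}+\kappa d\ell/H\big)$ for every policy class of VC dimension at most $d$.
\item Let $M=1$, fix $F\ge8$, and let the log be exact. The largest minimax regret over policy classes of VC dimension at most $d$ lies between $c\varphi$ and $C\ell\varphi$, where
\[
\varphi=\min\Big\{1,\ \sqrt{\frac d{T+H}}+\min\Big\{\frac dH,\ \sqrt{\frac{dF}T}\Big\}\Big\}.
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:ext} contains the proof.

\textit{Remark 3:} The first bound, capped at one, is tight up to the factor $\ell$, by Theorem~\ref{thm:static} with $L=1$ and $b=M=d$. The second shows, up to logarithms, where a warm start acts. It does nothing until $H\approx\sqrt{dT/F}$. The regret then falls like $1/H$ until $H\approx\sqrt{dT}$, stays level until $H\approx T$, and falls like $1/\sqrt H$ afterwards.

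\section{Conclusion}\label{sec:conclusion}

We determined the worst-case value of a request log to a learner that observes only its hits. The log is needed to discover demand, and online feedback can do the ranking. A log of square-root length therefore removes the dependence on the catalog, both for static placement and for every policy class of finite VC dimension. Our results assume \textit{i.i.d.} slots with a bounded number of requests. The exact logarithmic factors in Theorem~\ref{thm:ext} remain undetermined.

\begin{thebibliography}{99}

\bibitem{gao} X.~Gao, X.~Huang, Y.~Tang, Z.~Shao, and Y.~Yang, ``History-aware online cache placement in fog-assisted IoT systems: An integration of learning and control,'' arXiv:2008.00196, 2020.

\bibitem{paschos} G.~S. Paschos, A.~Destounis, L.~Vigneri, and G.~Iosifidis, ``Learning to cache with no regrets,'' in \emph{Proceedings of IEEE INFOCOM}, 2019.

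\bibitem{sentenac} F.~Sentenac, I.~Lee, and C.~Szepesv\'ari, ``Balancing optimism and pessimism in offline-to-online learning,'' arXiv:2502.08259, 2025.

\bibitem{erez24} L.~Erez, A.~Cohen, T.~Koren, Y.~Mansour, and S.~Moran, ``The real price of bandit information in multiclass classification,'' in \emph{Proceedings of COLT}, 2024.

\bibitem{blasco} P.~Blasco and D.~G\"und\"uz, ``Learning-based optimization of cache content in a small cell base station,'' in \emph{Proceedings of IEEE ICC}, 2014.

\bibitem{bura} A.~Bura, D.~Rengarajan, D.~Kalathil, S.~Shakkottai, and J.-F. Chamberland, ``Learning to cache and caching to learn: Regret analysis of caching algorithms,'' arXiv:2004.00472, 2020.

\bibitem{muller} S.~M\"uller, O.~Atan, M.~van~der Schaar, and A.~Klein, ``Smart caching in wireless small cell networks via contextual multi-armed bandits,'' in \emph{Proceedings of IEEE ICC}, 2016.

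\bibitem{shivaswamy} P.~Shivaswamy and T.~Joachims, ``Multi-armed bandit problems with history,'' in \emph{Proceedings of AISTATS}, 2012.

\bibitem{cheung} W.~C. Cheung and L.~Lyu, ``Online bandits with (biased) offline data: Adaptive learning under distribution mismatch,'' arXiv:2405.02594, 2024.

\bibitem{zhang} C.~Zhang, A.~Agarwal, H.~Daum\'e~III, J.~Langford, and S.~Negahban, ``Warm-starting contextual bandits: Robustly combining supervised and bandit feedback,'' in \emph{Proceedings of ICML}, 2019.

\bibitem{bubeck} S.~Bubeck, M.~B. Cohen, and Y.~Li, ``Sparsity, variance and curvature in multi-armed bandits,'' in \emph{Proceedings of ALT}, 2018.

\bibitem{erez26} L.~Erez, F.~Chen, A.~Cohen, T.~Koren, Y.~Mansour, S.~Moran, and A.~Rakhlin, ``The sample complexity of multiclass and sparse contextual bandits,'' arXiv:2605.29645, 2026.

\bibitem{cohen} A.~Cohen, L.~Erez, S.~Hanneke, T.~Koren, Y.~Mansour, S.~Moran, and Q.~Zhang, ``Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back,'' arXiv preprint, 2025.

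\bibitem{agarwal} A.~Agarwal, D.~Hsu, S.~Kale, J.~Langford, L.~Li, and R.~Schapire, ``Taming the monster: A fast and simple algorithm for contextual bandits,'' in \emph{Proceedings of ICML}, 2014.

\bibitem{neu} G.~Neu, ``Explore no more: Improved high-probability regret bounds for non-stochastic bandits,'' in \emph{Proceedings of NeurIPS}, 2015.

\bibitem{veach} E.~Veach and L.~J. Guibas, ``Optimally combining sampling techniques for Monte Carlo rendering,'' in \emph{Proceedings of ACM SIGGRAPH}, 1995.

\bibitem{adenali} I.~Aden-Ali, M.~M. H{\o}gsgaard, K.~G. Larsen, and N.~Zhivotovskiy, ``Majority-of-three: The simplest optimal learner?'' in \emph{Proceedings of COLT}, 2024, arXiv:2403.08831.

\bibitem{liang} T.~Liang, A.~Rakhlin, and K.~Sridharan, ``Learning with square loss: Localization through offset Rademacher complexity,'' in \emph{Proceedings of COLT}, 2015.

\bibitem{audibert} J.-Y. Audibert and S.~Bubeck, ``Minimax policies for adversarial and stochastic bandits,'' in \emph{Proceedings of COLT}, 2009.

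\bibitem{haussler} D.~Haussler, ``Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension,'' \emph{Journal of Combinatorial Theory, Series A}, vol.~69, no.~2, pp. 217--232, 1995.

\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{thm:static}}\label{app:static}

The constraints hold by construction, and $\Reg(T)\le R^*\le L$. Let $\boldsymbol q^*$ attain $R^*$.

Suppose first that the log is exact and $H\ge T$. Let $\hat{\boldsymbol p}$ be the vector of log frequencies and $\hat{\boldsymbol q}$ the point played. We have $\E\|\hat{\boldsymbol p}-\boldsymbol p\|_2^2\le1/H$ and $\sum_fL_f^2(q_f^*-\hat q_f)^2\le2bL$. By the Cauchy--Schwarz inequality,
\[
\Reg(T)\le\E\sum_fL_f(p_f-\hat p_f)(q^*_f-\hat q_f)\le\sqrt{2bL/H},
\]
which gives (\ref{eq:s1}). For $H<T$, (\ref{eq:s1}) follows from (\ref{eq:s2}) with $\kappa=1$. We therefore prove (\ref{eq:s2}).

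Fix a file with $p_f>0$ and drop its subscript; when $p_f=0$ the terms involving $p_f$ below vanish. Each placement is chosen before the request arrives. Hence the hit indicators of the file in its successive cached slots, extended by independent draws, are \textit{i.i.d.} Bernoulli$(p)$ and independent of the log. Also $N\sim\mathrm{Bin}(h,\mu_f)$, where $h\mu_f\ge hp/\kappa=p/\varepsilon$.

\subsection{Bounding the Underestimation}

We claim that $Y=\sup_{n\ge0}(p-U_n)^+$ satisfies
\begin{equation}\label{eq:under}
\E Y\le C\varepsilon.
\end{equation}
The event $N=0$ contributes at most $pe^{-p/\varepsilon}\le\varepsilon$.

Now condition on a value $N\ge1$. A Bernoulli$(p)$ variable $\xi$ satisfies $\E e^{\theta(p-\xi)}\le e^{\theta^2p/2}$ for $\theta\ge0$. Doob's inequality therefore gives
\[
\Pr\Big\{\max_{n\le m}n(p-\bar p_n)\ge a\Big\}\le e^{-a^2/(2pm)}.
\]
If $p-U_n>x\ge0$ for some $n\in[2^i,2^{i+1})$, then $n(p-\bar p_n)\ge B2^{i/3}+x2^i$. This has probability at most $e^{-\zeta_i}e^{-x^22^i/(4p)}$, where $\zeta_i=B^22^{-i/3}/(4p)$. Integrating over $x$ and summing over $i\ge0$, we obtain
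\[
\E[Y\mid N]\le\sum_i\sqrt{\pi p2^{-i}}\,e^{-\zeta_i}=\frac{8\sqrt\pi\,p^2}{B^3}\sum_i\zeta_i^{3/2}e^{-\zeta_i}\le\frac{Cp^2}{\varepsilon N^2}.
\]
The last sum is bounded because $(\zeta_i)$ is geometric with a fixed ratio. Finally,
\[
\E\frac{\one\{N\ge1\}}{N^2}\le\E\frac6{(N+1)(N+2)}\le\frac6{(h\mu_f)^2}\le\frac{6\varepsilon^2}{p^2},
\]
which proves (\ref{eq:under}).

\subsection{Bounding the Overestimation}

We claim that
\begin{equation}\label{eq:over}
\sum_{n\ge0}\E(U_n-p-2\varepsilon)^+\le4h\mu_f+10p/\varepsilon.
\end{equation}
The term $n=0$ is at most $\Pr\{N\ge1\}\le h\mu_f$. For $n\ge1$,
\[
(U_n-p-2\varepsilon)^+\le(Bn^{-2/3}-\varepsilon)^++(\bar p_n-p-\varepsilon)^+.
\]
The first terms sum to at most $\int_0^{(B/\varepsilon)^{3/2}}Bx^{-2/3}\,dx=3N$, whose mean is $3h\mu_f$.

The second terms vanish if $\varepsilon>1$. Otherwise let $n_0=\max\{1/\varepsilon,p/\varepsilon^2\}\ge1$. Since $\E(\bar p_n-p)^+\le\min\{p,\sqrt{p/n}\}$, the indices $n\le n_0$ contribute at most $2p/\varepsilon$. For $n>n_0$ we use $(x-\varepsilon)^+\le x^4/\varepsilon^3$ and $\E(\bar p_n-p)^4\le3p^2/n^2+p/n^3$. These indices contribute at most $(6p^2/n_0+2p/n_0^2)/\varepsilon^3\le8p/\varepsilon$. This proves (\ref{eq:over}).

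\subsection{Bounding the Regret}

Deleting files from a placement preserves feasibility, and unlogged files have index zero. Hence $\boldsymbol q(t)$ maximizes the index value over all of $\mathcal P$, and
\[
\sum_fL_fp_f(q_f^*-q_f(t))\le\sum_fL_fq_f^*Y_f+2\varepsilon b+L\sum_fq_f(t)\,(U_f(t)-p_f-2\varepsilon)^+.
\]
In expectation we may replace $q_f(t)$ by $X_f(t)$ in the last sum. File $f$ is cached at most once with each value of its counter $n$. Summing over $t$ and using (\ref{eq:under}) and (\ref{eq:over}), we get
\[
\Reg(T)\le Cb\varepsilon+\frac{L(4h+10/\varepsilon)}{T}\le\frac{C\kappa b}h+\frac{14Lh}T.
\]
The choice of $h$ gives (\ref{eq:s2}).

\subsection{Lower Bounds}

Give all files size $L$. By scaling we may take $L=1$ and $b$ an integer. The catalog consists of $b$ groups of $k\ge8$ files. Independently, each group is \textit{plain} with probability $1/2$, and otherwise has one uniformly chosen \textit{hot} file. Let $p_f=p_0+\varepsilon\one\{f\text{ is hot}\}$, where now $\varepsilon\le1/(4b)$ is a free parameter and $p_0\le1/(4bk)$. The outcome $\bot$ then has probability at least $1/2$.

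Let $n_f$ be the number of slots in which $f$ is cached. Let $\E_f$ denote expectation given that $f$ is hot, and $\E^0_f$ expectation given that its group is plain. The benchmark can cache one file per group, including every hot file. By (\ref{eq:budget}), the regret averaged over the prior is at least
\[
\frac{\varepsilon b}2\Big(1-\frac1{bk}\sum_f\frac{\E_fn_f}T\Big).
\]
Each group is plain with probability $1/2$, so (\ref{eq:budget}) also gives $\sum_f\E_f^0n_f\le2bT$.

Making $f$ hot moves mass $\varepsilon$ from $\bot$ to $f$. By the $\chi^2$ bound, the Kullback--Leibler (KL) divergence of the plain law of one request relative to the hot law is at most
\[
\frac{\varepsilon^2}{p_0+\varepsilon}+2\varepsilon^2\le\delta\triangleq\frac{2\varepsilon^2}{p_0+\varepsilon}.
\]
Slots in which $f$ is not cached contribute nothing. Let $\delta'$ bound the divergence of one log entry. Including the states of the other groups in the outcome, the chain rule bounds the total divergence by $\delta\E_f^0n_f+\delta'H$. Pinsker's and Jensen's inequalities now show that the average regret is at least
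\[
\frac{\varepsilon b}2\Big(1-\frac2k-\sqrt{\frac{\delta T}k+\frac{\delta'H}2}\Big).
\]
This is at least $\varepsilon b/8$ whenever $\delta T/k+\delta'H/2\le1/4$. That condition holds in each of the following cases.
\begin{enumerate}
\item Take an exact log, $k=8$, $p_0=1/(32b)$ and $\varepsilon=\min\{1/(4b),\,1/(12\sqrt{b(T+H)})\}$. Then $\delta'=\delta\le64b\varepsilon^2$, and we obtain $c\min\{1,\sqrt{b/(T+H)}\}$. Since $\delta(T+H)/2\le1/4$, this bound holds even if all requests are observed.
\item Take $p_0=0$, $\mu_f=p_f/\kappa$ and $\varepsilon=\min\{1/(4b),\,\kappa/(8H),\,k/(16T)\}$. The log is exact when $\kappa=1$. Here $\delta=2\varepsilon$ and $\delta'=2\varepsilon/\kappa$, and we obtain $c\min\{1,\kappa b/H,F/T\}$ with $F=bk$. The last term disappears for large $k$.
\item Take $p_0=0$, $\mu$ uniform on the catalog, $k=8\lceil\sqrt{\kappa T/b}\,\rceil$ and $\varepsilon=\min\{1/(4b),\,\kappa/(bk),\,k/(16T)\}$. The log is $\kappa$-stale and $\delta'=0$. We obtain $c\min\{1,\sqrt{\kappa b/T}\}$.
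\end{enumerate}
Cases 1 and 2 match (\ref{eq:s1}), and cases 2 and 3 match (\ref{eq:s2}). \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use the following published facts about a family $\cC$ of VC dimension at most $d$.
\begin{itemize}
\item[(F1)] On $h\ge d$ points, $\cC$ has at most $(eh/d)^d$ traces. The empirical law $\hat\nu$ of $H$ samples satisfies $\E\max_S|\hat\nu(S)-\nu(S)|\le C\sqrt{d/H}$ \cite[Ch.~8]{vershynin}.
\item[(F2)] For any probability measure $Q$ and $0<\epsilon\le1$, a subfamily that is $\epsilon$-separated in $Q(S\triangle S')$ has at most $e(d+1)(2e/\epsilon)^d$ members \cite{haussler}.
\item[(F3)] Fix $S^*\in\cC$ and a rule that maps each sample labeled by $S^*$ to a consistent member of $\cC$. Let $S_1,S_2$ be its outputs on two independent samples of size $h$ from $\mu$. Then $\E\,\mu((S_1\triangle S^*)\cap(S_2\triangle S^*))\le Cd/h$ \cite[Lemma~2.1]{adenali}.
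\end{itemize}
We also use Dudley's inequality \cite[Ch.~8]{vershynin}. For independent uniform signs $\sigma_i$ and a finite set $\mathcal W$ of vectors with Euclidean covering numbers $N(\cdot)$, it states that $\E\max_{w\in\mathcal W}\langle\sigma,w\rangle\le C\int_0^\infty\sqrt{\log N(\epsilon)}\,d\epsilon$.

Throughout, $S^*$ is a fixed maximizer of $\nu(S)$ over $\cC$.

\subsection{Bounding the Poorly Covered Demand}

\begin{lemma}\label{lem:design}
Fix a score $\hat R$, an integer $h\ge d$ and $\alpha,s,\beta>0$, and let $\lambda=\log(1+s)$. If the log has law $\mu$, the output $P$ of \textsc{Design} satisfies
\[
\E\Big[\beta\big(\hat R(S^*)-\hat R(P)\big)+\lambda\int_{S^*}\frac{\alpha}{P(z)+\alpha}\,d\mu\Big]\le\frac{2d\log(eh/d)+C\lambda d}{h}+2s\alpha.
\]
\end{lemma}

\begin{IEEEproof}
Let $S_i\in\cC_i$ represent the group that contains $S^*$, and let $G^*=(S_1,S_2)$. By the choice of representatives, $\hat R(G^*)\ge\hat R(S^*)$. Both $S_1$ and $S_2$ come from the same consistent rule, so (F3) gives
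\begin{equation}\label{eq:pair}
\E\,\mu\big(S^*\setminus(S_1\cup S_2)\big)\le Cd/h.
\end{equation}

Let $Z_t=\sum_GW_t(G)$ and $Z_t'=\sum_GW_{t-1}(G)e^{\beta\hat R(G)}$. By Jensen's inequality,
\[
Z_{t-1}/Z_t'=\E_{G\sim Q_t}e^{-\beta\hat R(G)}\ge e^{-\beta\hat R(P_t)}.
\]
Since $\E_{G\sim Q_t}\one_G(z)\le2P_t(z)$ for every $z$, we also have
\[
Z_t/Z_t'\le1+2sv_tP_t(z_t)\le e^{2s\alpha}.
\]
By (F1), $Z_0\le(eh/d)^{2d}$. Therefore
\[
\log Z_h\le2d\log(eh/d)+\beta h\hat R(P)+2s\alpha h.
\]
On the other hand, $\log(1+sv)\ge\lambda v$ for $v\in[0,1]$, so
\[
\log Z_h\ge\log W_h(G^*)\ge\beta h\hat R(S^*)+\lambda\sum_{t=1}^hv_t\one_{G^*}(z_t).
\]
The entry $z_t$ is independent of $(P_t,G^*)$, and $p\mapsto\alpha/(p+\alpha)$ is convex. Hence
\[
\E\,\frac1h\sum_{t=1}^hv_t\one_{G^*}(z_t)\ge\E\int_{S_1\cup S_2}\frac{\alpha}{P(z)+\alpha}\,d\mu\ge\E\int_{S^*}\frac{\alpha}{P(z)+\alpha}\,d\mu-\frac{Cd}h,
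\]
where the last step uses (\ref{eq:pair}). Combining the last three displays proves the lemma.
\end{IEEEproof}

\subsection{Bounding the Estimation Error}

For a score $\hat R$, define
\begin{equation}\label{eq:xi}
\Xi(\hat R)=\max_{S\in\cC}\Big[\big(\nu(S^*)-\nu(S)\big)-\big(\hat R(S^*)-\hat R(S)\big)\Big]\ge0.
\end{equation}
This is the largest amount by which $\hat R$ understates the regret of a policy. The next lemma shows that only $S^*$ needs to be well covered to make it small.

\begin{lemma}\label{lem:est}
Fix a mixture $P$, integers $n\ge1$ and $h'\ge0$, and $\tau>0$. Let $\hat R$ be the estimator (\ref{eq:est}) built from $n$ slots played with $P$ and $h'$ independent uncensored samples from $\nu$. With $w(z)=\tau/(nP(z)+h'+\tau)$,
\[
\E\,\Xi(\hat R)\le\int_{S^*}w\,d\nu+\frac{Cd}\tau\log\Big(e+\frac{\tau^2}{(h'+\tau)d}\Big).
\]
\end{lemma}

\begin{IEEEproof}
Index the $n+h'$ independent samples by $i$. Let $a_i=w(z_i)$ if $z_i$ is a hit or an uncensored sample, and $a_i=0$ otherwise. Put $f_i=a_i\one_S(z_i)\in[0,1]$, so that $\tau\hat R(S)=\sum_if_i$. The identity $(nP+h')w=\tau(1-w)$ gives
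\begin{equation}\label{eq:moments}
\sum_i\E f_i=\tau\nu(S)-\tau\int_Sw\,d\nu,\qquad\sum_i\E f_i^2\le\tau\int_Sw\,d\nu,\qquad\sum_i\E a_i^2\le\frac{\tau^2}{h'+\tau}.
\end{equation}
In particular, $\E[\nu(S^*)-\hat R(S^*)]=\int_{S^*}w\,d\nu$. It remains to bound $\E\max_S[\hat R(S)-\nu(S)]$.

Let $g_i=f_i+f_i^2/2$. By (\ref{eq:moments}),
\[
\tau\big(\hat R(S)-\nu(S)\big)\le\sum_i\big(f_i-\E f_i-\E f_i^2\big)=\sum_i\Big(g_i-\E g_i-\frac{f_i^2+\E f_i^2}2\Big).
\]
By Jensen's inequality, we may replace the inner expectations by an independent copy of the samples. We then exchange each sample with its copy according to a uniform sign $\sigma_i$, which leaves the quadratic term unchanged. Since $f_i^2/2\ge\frac29g_i^2$, we obtain
\begin{equation}\label{eq:sym}
\tau\,\E\max_S\big[\hat R(S)-\nu(S)\big]\le2\,\E\max_{g\in\mathcal V}\Big[\langle\sigma,g\rangle-\frac29\|g\|^2\Big].
\end{equation}
Here $\mathcal V=\{(\gamma_i\one_S(z_i))_i:S\in\cC\}$ and $\gamma_i=a_i+a_i^2/2$.

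Condition on the samples and let $A=\sum_i\gamma_i^2$, which we may assume positive. Apply (F2) to the measure with weights $\gamma_i^2/A$. Every $\epsilon$-separated subset of $\mathcal V$ then has log-cardinality at most $Cd\log(e+A/\epsilon^2)$. Let $\mathcal V_0$ be a maximal $\sqrt d$-separated subset, and let $g^0\in\mathcal V_0$ be a point nearest to $g$. Since $\|g\|^2\ge\|g^0\|^2/2-d$,
\[
\langle\sigma,g\rangle-\frac29\|g\|^2\le\Big[\langle\sigma,g^0\rangle-\frac19\|g^0\|^2\Big]+\langle\sigma,g-g^0\rangle+\frac{2d}9.
\]
For each $g^0$, the exponential of $2/9$ times the bracket has mean at most one. The maximum of the bracket therefore has mean at most $\frac92\log|\mathcal V_0|$.

The vectors $g-g^0$ have norm at most $\sqrt d$. For $\epsilon\le\sqrt d$, they are covered by the differences between an $\epsilon$-net of $\mathcal V$ and $\mathcal V_0$. By Dudley's inequality, the maximum of the second term has mean at most
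\[
C\int_0^{\sqrt d}\sqrt{d\log(e+A/\epsilon^2)}\,d\epsilon\le Cd\log(e+A/d).
\]
Thus (\ref{eq:sym}) is at most $Cd\,\E\log(e+A/d)$. By (\ref{eq:moments}), $\E A\le\frac94\tau^2/(h'+\tau)$, and Jensen's inequality finishes the proof.
\end{IEEEproof}

\subsection{Bounding the Regret}\label{app:recursion}

Since $\lambda\le s$, definition (\ref{eq:psi}) gives
\begin{equation}\label{eq:psilow}
\psi=\frac{s^2}{u\lambda}\ge\frac su=\sqrt{\frac D{T+H}}.
\end{equation}
The case $\psi>1/16$ is trivial, and the case $H\ge T$ follows from (F1) and (\ref{eq:psilow}). Assume from now on that $\psi\le1/16$ and $H<T$.

Write $\Lambda=\log(eu)$. By (\ref{eq:psilow}) we have $s\le u$, so $\lambda\le\Lambda$ and
\begin{equation}\label{eq:dH}
d\le D/\lambda=H\psi.
\end{equation}
Next, $H/d=u\Lambda/s^2$, so $\log(eH/d)\le2\Lambda+2\max\{0,\log(1/s)\}$. Multiplying by $\lambda/(1+\lambda)\le\min\{1,s\}$ gives at most $3\Lambda$. Hence
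\begin{equation}\label{eq:logH}
\frac{d\log(eH/d)}{1+\lambda}\le\frac{3D}\lambda=3H\psi.
\end{equation}

Every epoch has $r\le1/(16\psi)$. By (\ref{eq:psilow}) and (\ref{eq:dH}),
\begin{equation}\label{eq:sizes}
d\le\frac H{16r}\le h\le\frac H{8r},\qquad\frac T{r^2}\le n\le\frac{2T}{r^2}.
\end{equation}
The scheme therefore uses at most $\sum_j4H/(8\cdot2^j)\le H$ log entries. The epochs with $j\ge1$ last at most $2T/3$ slots in total, and the horizon ends during epoch $0$. For the analysis, let that epoch run to completion.

Define $\rho_j=\E[\nu(S^*)-\E_{S\sim P_j}\nu(S)]\ge0$ and $e_j=\E\,\Xi(\hat R_j)\ge0$. Averaging (\ref{eq:xi}) over $S\sim P_j$ gives
\begin{equation}\label{eq:r1}
\rho_j\le e_{j+1}+\E\big[\hat R_{j+1}(S^*)-\hat R_{j+1}(P_j)\big].
\end{equation}

In epoch $j$ we have $\alpha=(1+\lambda)h/n$, and the weight of Lemma~\ref{lem:est} is $w=\frac\lambda{1+\lambda}\cdot\frac\alpha{P_j+\alpha}$. The log entries of this epoch are independent of $\hat R_{j+1}$. Apply Lemma~\ref{lem:design} conditionally on the past and divide by $1+\lambda$:
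\begin{equation}\label{eq:r2}
\E\Big[\frac{\hat R_{j+1}(S^*)-\hat R_{j+1}(P_j)}4+\int_{S^*}w\,d\nu\Big]\le\frac{2d\log(eh/d)}{(1+\lambda)h}+\frac{Cd}h+\frac{2sh}n\le Cr\psi.
\end{equation}
For the first two terms we used (\ref{eq:dH})--(\ref{eq:sizes}). For the third we used $2sh/n\le rsH/(4T)\le rs/(2u)$ and (\ref{eq:psilow}).

Moreover, $\tau^2/((h+\tau)d)\le\lambda^2h/d\le s^2H/d=u\Lambda$. Applying Lemma~\ref{lem:est} conditionally on $P_j$ gives
\begin{equation}\label{eq:r3}
e_j\le\E\int_{S^*}w\,d\nu+\frac{CD}{\lambda h}\le\E\int_{S^*}w\,d\nu+Cr\psi.
\end{equation}

Inequalities (\ref{eq:r1})--(\ref{eq:r3}) yield a universal constant $C_1$ with
\[
\frac{\rho_j}4+e_j\le\frac{e_{j+1}}4+C_12^j\psi.
\]
Let $C_2=\max\{16,2C_1\}$. By the choice of $J$, we have $e_{J+1}\le1\le C_22^{J+1}\psi$. Downward induction gives $\rho_j/4+e_j\le C_22^j\psi$ for all $0\le j\le J$. Consequently,
\[
\Reg(T)\le\sum_{j=0}^J\frac2{4^j}\,\rho_j\le16C_2\psi.
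\]
This proves the first part of the theorem.

\subsection{Lower Bound}\label{app:code}

Let $k\ge8$ be a power of two and let $0<g\le1/2$. The files are the elements of the field $\mathbb F_k$, and the context is uniform on $\mathbb F_k^d$. For each $\theta\in\mathbb F_k^d$ there is a policy that caches the file $\langle\theta,x\rangle$.

This class has VC dimension at most $d$. Indeed, suppose that the pairs $(x_i,y_i)$ are shattered. Let $\theta_0$ hit all of them, and let $\theta_i$ hit all but the $i$-th. Then $\langle\theta_i-\theta_0,x_j\rangle$ is nonzero exactly when $i=j$, so the $x_j$ are linearly independent.

Under $\nu_\theta$, the request is $\langle\theta,x\rangle$ with probability $1/k+g$, and each other file is requested with probability $1/k-g/(k-1)$. Under the reference law $\nu_\circ$, the request is uniform. We may assume that the scheme always caches a file of $\mathbb F_k$, since it can ignore the outcome. Draw its internal randomness in advance. Its rule in slot $t$ is then a map $a_t$ from contexts to files, determined by this randomness, the log and the earlier slots. Define
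\[
m_t(\theta)=\Pr_x\{a_t(x)=\langle\theta,x\rangle\},\qquad\mathcal E_\theta=\Big\{\sum_{t=1}^Tm_t(\theta)\ge\frac{2T}k\Big\}.
\]
Under $\nu_\theta$, the regret is at least $g\,\E_\theta[1-\frac1T\sum_tm_t(\theta)]\ge\frac{3g}4(1-\Pr_\theta\mathcal E_\theta)$.

\textit{Step 1: at most $k^2$ of the events $\mathcal E_\theta$ occur at once.}
This is the argument behind the Johnson bound for codes. Use the inner product $(\phi,\phi')=\E_x\sum_y\phi(x,y)\phi'(x,y)$, and let $\phi_\theta(x,y)=\one\{y=\langle\theta,x\rangle\}-1/k$. We have $(\phi_\theta,\phi_{\theta'})=\Pr_x\{\langle\theta-\theta',x\rangle=0\}-1/k$. These functions are therefore orthogonal, with norms at most one.

The function $\omega(x,y)=\frac1T\sum_t\one\{a_t(x)=y\}$ has norm at most one, and $(\omega,\phi_\theta)\ge1/k$ on $\mathcal E_\theta$. Bessel's inequality proves the claim. In particular, the average of $\Pr_\circ\mathcal E_\theta$ over $\theta$ is at most $k^{2-d}$.

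\textit{Step 2: little is learned before $\mathcal E_\theta$ occurs.}
Let $\kl$ denote the Bernoulli divergence and let $\delta=\kl(1/k+g,1/k)$. Pinsker's inequality gives $\delta\ge2g^2$. Bounding $\kl(p,q)$ by $\kl(p,q)+\kl(q,p)=(p-q)\log\frac{p(1-q)}{q(1-p)}$ gives
\begin{equation}\label{eq:delta}
\delta\le2g\log(1+gk).
\end{equation}

Consider the divergence of $\nu_\theta$ relative to $\nu_\circ$. A log entry contributes $\delta$, and so does a slot in which $\langle\theta,x\rangle$ is cached. By the $\chi^2$ bound, any other slot contributes at most $g^2k^2/(k-1)^3\le2g^2/k\le\delta/k$.

Stop the process after the first slot at which the partial sum of $m_t(\theta)$ reaches $2T/k$, or after slot $T$. The stopped transcript determines $\mathcal E_\theta$, and the stopped sum is at most $2T/k+1$. The chain rule and data processing give
\[
\kl\big(\Pr\nolimits_\theta\mathcal E_\theta,\ \Pr\nolimits_\circ\mathcal E_\theta\big)\le(H+1+3T/k)\,\delta.
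\]

\textit{Step 3: choice of parameters.}
Suppose that
\begin{equation}\label{eq:cond}
(H+1+3T/k)\,\delta\le\frac d9\log k.
\end{equation}
Let $\bar p$ be the average of $\Pr_\theta\mathcal E_\theta$ over $\theta$. The function $\kl$ is jointly convex and satisfies $\kl(p,q)\ge p\log(1/q)-\log2$. Steps 1 and 2 therefore give
\[
\bar p\le\frac{(d/9)\log k+\log2}{(d-2)\log k}\le\frac23,
\]
because $d\ge3$ and $k\ge8$. So (\ref{eq:cond}) implies that $\Reg(T)\ge g/4$ for some $\theta$.

Choose $k\in[8u,16u)$ and $g=\min\{1,\psi\}/108$. Then $H+1+3T/k\le3H$. Since $\lambda\ge s/(1+s)$,
\[
\log(1+gk)\le\log(1+\psi u)=\log(1+s^2/\lambda)\le\log(1+s+s^2)\le2\lambda.
\]
By (\ref{eq:delta}), $\delta\le\psi\lambda/27=D/(27H)$. As $D\le d\log k$, condition (\ref{eq:cond}) holds, and the second part of the theorem follows. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:ext}}\label{app:ext}

\subsection{Stale Logs}

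Discard log entries so that $H\le T$. This changes the claimed bound by at most a factor two whenever that bound is below one. Let $\psi'=\sqrt{\kappa d\ell/T}+\kappa d\ell/H$. We may assume that $\psi'\le1/16$.

Run Algorithm~\ref{alg:main} with $\psi'$ in place of $\psi$ and with $s=e-1$, so that $\lambda=1$. In line~\ref{line:par}, set
\[
h'=0,\qquad\tau=\sqrt{nd\ell/\kappa},\qquad\beta=1/(4\kappa).
\]
The log is now used only by \textsc{Design}. The bounds (\ref{eq:sizes}) still hold, since $d\le H\psi'$ and $\psi'\ge T^{-1/2}$.

Here $\alpha=\tau/n$, $w=\alpha/(P_j+\alpha)$ and $\int_{S^*}w\,d\nu\le\kappa\int_{S^*}w\,d\mu$. Multiplying Lemma~\ref{lem:design} by $\kappa$ bounds the left side of (\ref{eq:r2}) by
\[
C\kappa\big(d\ell/h+\tau/n\big)\le Cr\psi'.
\]
The last term in Lemma~\ref{lem:est} is at most $Cd\ell/\tau\le Cr\psi'$. The recursion of Appendix~\ref{app:recursion} therefore holds with $\psi'$, and it gives $\Reg(T)\le C\psi'$.

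\subsection{Upper Bound for a Fixed Catalog}

Since $1/\lambda\le1+1/s$, Theorem~\ref{thm:main} gives $\Reg(T)\le C\ell(\sqrt{d/(T+H)}+d/H)$.

Alternatively, ignore the log and spend $H'=\lceil\sqrt{Fd\ell T}\,\rceil$ slots recording contexts. Attach an independent uniform file to each of them. The result is an $F$-stale log of length $H'$. Running the scheme of the first part in the remaining slots gives $\Reg(T)\le C\sqrt{Fd\ell/T}$, and this bound is trivial if $H'\ge T$. The better of the two schemes has regret at most $C\ell\varphi$.

\subsection{Lower Bound for a Fixed Catalog}

In Appendix~\ref{app:code}, take $k=8$ and $g=\min\{1/2,\sqrt{d/(T+H)}/12\}$, and let the other files never be requested. Then $\delta\le16g^2$ and (\ref{eq:cond}) holds. This gives the lower bound $c\min\{1,\sqrt{d/(T+H)}\}$.

For the remaining term, label the files $0,1,\dots,q$, where $q=F-1\ge7$. Let
\[
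m=\lfloor d/2\rfloor,\qquad n=\big\lceil\max\{64H/m,\ \sqrt{T/(mq)}\}\big\rceil.
\]
The context is uniform on $m$ blocks of $n$ points. The class consists of the policies that cache file $0$ except on at most one context per block. Each hit set differs from that of the all-zero policy in at most $2m$ points, so the VC dimension is at most $2m\le d$.

Independently, each block is plain with probability $1/2$, and otherwise has a uniformly chosen marked pair $(x,a)$ with $a\ne0$. File $0$ is requested with probability $1/3$ at every context. At an unmarked context, every other file has probability $2/(3q)$. At a marked context, file $a$ has probability $1/2+1/(6q)$, and every other nonzero file has probability $1/(6q)$.

The class contains the policy that is best at every context, and each deviation from it costs at least $1/6$. So $T\,\Reg(T)$, averaged over the prior, is a sum of nonnegative contributions from the blocks.

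Fix a block. Given that it is plain, let $N$ be the expected number of slots whose context lies in the block and in which a nonzero file is cached. If $N\ge nq/64$, the block contributes at least $nq/768\ge T/(768mn)$.

Suppose instead that $N<nq/64$. Consider the divergence of the plain law relative to the law with $(x,a)$ marked, including the states of the other blocks in the outcome. A log entry with context $x$ contributes at most $\log4\le2$, and so does caching $a$ at $x$. Caching another nonzero file at $x$ contributes at most $\frac2{3q}\log4\le1/q$. Nothing else contributes. Averaged over the $nq$ pairs, the divergence is at most
\[
\frac{2H}{mn}+\frac{3N}{nq}<\frac18.
\]
By Pinsker's inequality, the average total variation distance is at most $1/4$.

Under the plain law, the event $\{a_t(x)=a\}$ has probability at most $1/q$ on average over $(x,a)$. Under the marked laws, its average probability is therefore at most $1/q+1/4\le1/2$, for every $t$. The block thus contributes at least $\frac12\cdot\frac T{mn}\cdot\frac12\cdot\frac16=T/(24mn)$.

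Summing over the blocks gives
\[
\Reg(T)\ge\frac1{768n}\ge c\min\Big\{1,\ \frac dH,\ \sqrt{\frac{dF}T}\Big\}
\]
for some instance. The larger of the two lower bounds is at least $c\varphi$. \hfill\IEEEQED

\end{document}
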